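# UNDECIDABILITY OF STRONG DUALITY WITH PIECEWISE SMOOTH MULTIPLIERS FOR MULTIOBJECTIVE FRACTIONAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The strong duality theorem for the multiobjective fractional variational problem (FVP) asserts that, under Slater's condition and generalized invexity, an efficient solution has a piecewise smooth multiplier. We construct problems with two objectives and convex, analytic, autonomous data which satisfy these hypotheses at the efficient solution $x^*=0$. Bounded multipliers exist, but each has infinitely many discontinuities. Within this class, and in a fixed dimension, it is undecidable whether a piecewise smooth multiplier exists. When one exists, the variation it needs has no computable bound. For a companion family, efficiency of $x^*=0$ admits no sound and complete system of finite, algorithmically checkable certificates.

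## 1. Introduction

Since Mond and Hanson [12], duals of variational problems have commonly been posed with piecewise smooth multipliers (see also [3]). The paper [1] treats the multiobjective fractional problem in this way. Its Theorems 1 and 3 assert that such a multiplier exists whenever each scalar subproblem satisfies Slater's condition.

It is known that constraints which do not involve $\dot x$ can require measures as multipliers [10]. A Mangasarian–Fromovitz condition in $\dot x$ gives measurable multipliers [5], and linear independence with coercivity gives Lipschitz ones [9]. Infinitely many switches occur in the examples of Fuller [8] and Robbins [13], but there the optimal trajectory itself switches. One might therefore hope that the theorem of [1] holds when the data are convex and autonomous, the constraints are regular and the solution is smooth, or at least that some checkable condition says exactly when it holds.

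We show that both hopes are false. Theorem 1 is an explicit counterexample with 15 state variables. Theorem 2 gives a family in which a piecewise smooth multiplier exists exactly when a counter machine halts, and the variation of every multiplier is at least the running time. Theorem 3 shows that no other dual with finitely described, checkable solutions can characterize efficiency on our class. All denominators in the examples equal 1, so the results also apply to nonfractional problems.

The proofs concern the inclusion $(\phi,\dot\phi)\in P$, where $P$ is a single convex polytope. The closest decidability results we know are on linear control systems ([6], [7]). There, undecidability is obtained for nonconvex control sets, while the hardness results for convex ones are reductions from open problems.

Several ideas are borrowed. Our clock is a polyhedral relative of Fuller's problem. Piecewise linear recurrences simulate machines in [14], heavy discounting makes prescribed dynamics optimal in [4], and infinitely many steps are run in finite time, by nonconvex systems, in [2].

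## 2. Notations and Preliminaries

For vectors, $\leqq$ and $<$ are understood componentwise. We write $\mathbf 1$ for the vector of ones and $e_j$ for the unit vectors. Variation is measured in the norm $|\cdot|_1$. Let $I=[0,1]$. "Piecewise" always refers to finitely many pieces. Following [1], $DU=V$ means that $U$ agrees almost everywhere with an indefinite integral of $V$.

The primal and dual problems of [1] are

$$
\text{(FVP)}\qquad \text{Minimize }\Big(\frac{\int_I f^i(t,x,\dot x)dt}{\int_I g^i(t,x,\dot x)dt}\Big)_{i=1}^p\quad\text{subject to } x(0)=\alpha,\ x(1)=\beta,\ h(t,x,\dot x)\leqq0,
$$

$$
\begin{aligned}
\text{(FVD)}\qquad &\text{Maximize } v\quad\text{subject to } u(0)=\alpha,\ u(1)=\beta,\\
&\tau^T(f_x-vg_x)+\mu^Th_x=D[\tau^T(f_{\dot x}-vg_{\dot x})+\mu^Th_{\dot x}], &&(1)\\
&\textstyle\int_I\tau^T(f-vg)dt\ge0,\quad \mu^Th\ge0,\quad \tau>0,\quad\mu\geqq0 .
\end{aligned}
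$$

Here $f\geqq0$, $g>0$, the functions $x,u,\mu$ are piecewise smooth, and the data in (FVD) are evaluated along $u$. Efficiency is meant in the sense of Pareto. Our results hold whether or not a piecewise smooth $\mu$ is allowed to jump.

**Definition 1.** Let $x^*$ be feasible, with objective vector $v^*$. An integrable $\mu\geqq0$ is a *multiplier* at $x^*$ if $\mu^Th=0$ and (1) holds at $(u,v)=(x^*,v^*)$ for some $\tau>0$ with $\sum\tau_i=1$. It *chatters* if every function equal to it almost everywhere has infinite variation and is discontinuous at all the points $2^{-k}$, $k\ge1$.

We use two hypotheses.

**(H1)** For each $k$ there is a feasible curve with $h<0$ on $I$ whose $i$-th objective is less than $v_i^*$ for all $i\ne k$.

**(H2)** At every feasible point of (FVD), $\int_I\tau^T(f-vg)dt$ is convex and $\int_I\mu^Th\,dt$ is strictly convex on the curves with the given end points.

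(H1) is Slater's condition for the subproblems $(FVP_k)$ of [1]. (H2) implies both alternative invexity assumptions of [1, Theorem 2], with $\eta=x-u$ and with $x\neq u$ in the strict inequalities. For an efficient $x^*$ satisfying (H1) and (H2), Theorem 3 of [1] asserts:

**(SD)** (FVD) has an efficient solution with $u=x^*$.

**Definition 2.** A *trajectory* of a polytope $P=\operatorname{conv}\{(a_l,b_l):1\le l\le m\}\subset R^N\times R^N$ is a Lipschitz map $\phi:I\to R^N$ with $(\phi,\dot\phi)\in P$ almost everywhere.

To a nonempty $P$ we attach a problem $(FVP[P])$ with $p=2$. Its state is $x=(x_1,x_2,x_3,w)\in R^{3+N}$, and $\alpha=\beta=0$. Put

$$
\omega_1=\dot x_1+7x_2,\qquad \omega_2=\dot x_2-7x_1,\qquad Q=\omega_1^2+\omega_2^2+\dot x_3^2+|\dot w|_2^2,
$$

$$
f^1=e^{\omega_1+x_3},\qquad f^2=e^{\omega_1-x_3},\qquad g^1=g^2=1,
$$

$$
h^0=Q-\omega_2,\qquad h^l=Q-\omega_1+a_l\cdot\dot w+b_l\cdot w\quad(1\le l\le m).
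$$

We always take $x^*=0$, so $v^*=(1,1)$ and all constraints are active. The direction $\dot x_1=\dot x_2=1$ decreases every $h^l$ to first order. Thus the Mangasarian–Fromovitz condition in $\dot x$ holds at $x^*$.

**Lemma 1.** *$(FVP[P])$ satisfies (H1) and (H2). Every feasible point of (FVD) with $v\geqq v^*$ has $u=0$ and $v=v^*$.*

*Proof.* We first note the following fact.

(∗) For each smooth $\omega_1$ there is a smooth $\omega_2>0$ such that $(\omega_1,\omega_2)$ comes from smooth $x_1,x_2$ vanishing at both ends of $I$.

Indeed, $x_1+\mathrm ix_2=e^{7\mathrm it}\int_0^te^{-7\mathrm is}(\omega_1+\mathrm i\omega_2)ds$. The numbers $\int_Ie^{-7\mathrm is}\omega_2\,ds$ with smooth $\omega_2>0$ form a convex cone. This cone is dense in the complex plane because $7>2\pi$, so it is the whole plane.

Take $\omega_1=1$, $\omega_2$ as in (∗), $w=0$, and a smooth $x_3$ with zero end values and $\int_Ix_3\,dt=\pm2$. For small $\epsilon>0$, the two resulting curves $\epsilon x$ verify (H1).

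Now take any feasible point of (FVD). Let $L=\tau^T(f-vg)+\mu^Th$ and $\rho=L_{\omega_1}+\mathrm iL_{\omega_2}$. The first two components of (1) say that $D\rho=7\mathrm i\rho$, so

$$
\rho(t)=\rho_0e^{7\mathrm it}\quad\text{a.e.}\tag{2}
$$

Where $\mu(t)=0$, we have $\rho(t)=\tau^Tf>0$. The right side of (2) is a positive real number at no more than two points. Hence $\mu\ne0$ almost everywhere. The quadratic part $\int_I|\mu|_1Q\,dt$ of $\int_I\mu^Th\,dt$ is therefore positive for every $x\ne0$ with $x(0)=0$. Since $f$ is convex, (H2) follows.

By (1) and (H2), $u$ is the unique minimizer of $\int_IL\,dt$, and the minimum is nonnegative by the dual constraints. The value at $x=0$ is $\tau^T(v^*-v)$. This proves the last assertion. □

The next lemma identifies multipliers with trajectories.

**Lemma 2.** *The following hold for $(FVP[P])$.*

I. *An integrable $\mu\geqq0$ is a multiplier at $0$ if and only if, almost everywhere, $\mu_0=0$, $\sum_{l\ge1}\mu_l=1$ and $\sum_{l\ge1}\mu_l(a_l,b_l)=(\phi,\dot\phi)$ for a trajectory $\phi$.*

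II. *The curve $0$ is efficient if and only if $P$ has a trajectory. In that case a bounded multiplier exists.*

III. *If $P$ has a piecewise polynomial trajectory of class $C^1$, then there is a continuous piecewise polynomial multiplier, and (SD) holds.*

*Proof.* I. At $u=0$ we have $\rho=1-\sum_{l\ge1}\mu_l-\mathrm i\mu_0$. Its imaginary part is nonpositive, so (2) forces $\rho_0=0$. The $x_3$-component of (1) reads $\tau_1=\tau_2$. The $w$-component reads $D\sum\mu_la_l=\sum\mu_lb_l$. These steps are reversible.

II. Let $\phi$ be a trajectory. Every feasible $x$ satisfies $\omega_1\ge Q+\phi\cdot\dot w+\dot\phi\cdot w$ almost everywhere. Hence

$$
\int_I(f^1+f^2)dt\ge2+2\int_I\omega_1dt\ge2+2\int_IQ\,dt,
$$

and $0$ is efficient. Triangulate $P$ using its vertices. The barycentric coordinates form a continuous piecewise affine map on $P$. By I, composing this map with $(\phi,\dot\phi)$ gives a bounded multiplier.

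Suppose that there is no trajectory. In $L^2\times L^2$, the $P$-valued functions form a weakly compact convex set. It is disjoint from the closed subspace $\{(\phi,\dot\phi):\phi\in H^1\}$, whose orthogonal complement is $\{(\dot w,w):w\in H^1_0\}$. Strict separation gives $w\in H_0^1$ with

$$
\int_I\max_l(a_l\cdot\dot w+b_l\cdot w)\,dt<0 .
$$

By density we may take $w$ smooth. Choose a smooth $\omega_1$ that strictly exceeds this integrand and has negative integral. Choose $\omega_2$ by (∗), and let $x_3=0$. For small $\epsilon>0$, the curve $\epsilon x$ is feasible and both its objectives are less than 1. So $0$ is not efficient.

III. The multiplier built in II is now continuous and piecewise polynomial. Then $(0,(\frac12,\frac12),\mu,v^*)$ is feasible for (FVD), and it is efficient by Lemma 1. □

**Remark 1.** End conditions can be built into $P$. Consider a finite system of rational affine inequalities in $(\phi,\dot\phi)$ that includes $|\phi|_\infty,|\dot\phi|_\infty\le B$. Suppose that it also has rational affine conditions $A_0(\phi(0))\le0$ and $A_1(\phi(1))\le0$. Add a coordinate $\theta$ with $\dot\theta=1$ and $0\le\theta\le1$, which forces $\theta=t$. Replace the end conditions by

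$$
A_0(\phi)\le B\|A_0\|\theta,\qquad A_1(\phi)\le B\|A_1\|(1-\theta),
$$

where $\|A_i\|$ is the $|\cdot|_1$-norm of the linear part. The result is a rational polytope whose vertices can be computed. Its trajectories are exactly the maps $(t,\phi(t))$ with $\phi$ a solution of the system.

## 3. Limits of Strong Duality

We first construct linear conditions that force infinitely many switches. Index the coordinates of $R^5$ by $0,\dots,4$ modulo 5, and let $\Delta$ be its unit simplex. For $k\ge0$ put

$$
I_k=(2^{-k-1},2^{-k}],\qquad K_k=2^{-k}[\tfrac58,\tfrac78],\qquad H_k=I\cap2^{-k}[\tfrac58,\tfrac74].
$$

Thus $K_k$ is the middle half of $I_k$, and $H_0=[\frac58,1]$. For $k\ge1$, $H_k$ is the convex hull of $K_{k-1}\cup K_k$. No point lies in more than two of the $H_k$.

Let $\bar\sigma=e_k$ on $I_k$, and let $\bar\xi(t)=\int_0^t(t-s)\bar\sigma(s)ds$. Summing geometric series gives

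$$
\bar\xi(1)=\tfrac1{682}(96,112,72,40,21),\qquad \dot{\bar\xi}(1)=\tfrac1{31}(16,8,4,2,1).
$$

Define a skew-symmetric matrix $C$ and functions $\Gamma_j\ge0$ by

$$
(C\xi)_j=62\,[\,8(\xi_{j+1}-\xi_{j-1})+35(\xi_{j+2}-\xi_{j-2})\,],\qquad \Gamma_j=\max_i(C\bar\xi)_i-(C\bar\xi)_j .
$$

The *clock* is the following system for Lipschitz functions $(\xi,V,\zeta):I\to R^5\times R^5\times R$:

$$
\begin{gathered}
\dot\xi=V,\qquad \sigma:=\dot V\in\Delta,\qquad \dot\zeta\ge(C\xi)_j\ \text{ for all } j,\\
\xi(1)=\bar\xi(1),\qquad V(1)=\dot{\bar\xi}(1),\qquad \zeta(0)=0.
\end{gathered}\tag{3}
$$

For a solution of (3), put $E=\int_I\Gamma\cdot\sigma\,dt\ge0$.

**Lemma 3.**

I. *In the interior of $I_k$ we have $\Gamma_k=0$ and $\Gamma_j>0$ for $j\not\equiv k$. Moreover, $\Gamma_j\ge4^{-k}$ on $K_k$ if $j\not\equiv k$, and on $H_k$ if $j\not\equiv k-1,k$.*

II. *Every solution of (3) has $\zeta(1)\ge60+E$, and $E=0$ only if $\sigma=\bar\sigma$ almost everywhere. The solution with $\xi=\bar\xi$ and $\dot\zeta=\max_j(C\bar\xi)_j$ has $\zeta(1)=60$.*

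*Proof.* I. For $0\le s\le\frac12$ we have $\bar\xi(1-s)=\bar\xi(1)-s\dot{\bar\xi}(1)+\frac12s^2e_0$. Hence

$$
\begin{aligned}
C\bar\xi(1-s)={}&(168,43,-291,-88,168)-s\,(252,-122,-1146,512,504)\\
&+s^2(0,-248,-1085,1085,248).
\end{aligned}
$$

Coordinate 0 exceeds coordinates 1, 2, 3, 4 respectively by

$$
(1-2s)(125-124s),\quad 459-1398s+1085s^2,\quad 256+260s-1085s^2,\quad s(252-248s).
$$

All four are positive on $(0,\frac12)$. The second and third are at least 1 on $[0,\frac12]$. The first is at least 1 on $[0,\frac38]$, and the fourth on $[\frac18,\frac12]$. Since $\bar\xi_{j+1}(t/2)=\bar\xi_j(t)/4$ and $C$ is circulant, we have $\Gamma_{j+1}(t/2)=\Gamma_j(t)/4$. This proves I.

II. By the same scaling,

$$
\int_I\max_j(C\bar\xi)_j\,dt=\int_I\bar\sigma\cdot C\bar\xi\,dt=\frac87\int_0^{1/2}(168-252s)ds=60 .
$$

The function $\bar\xi$ and its derivative vanish at 0. The function $\xi-\bar\xi$ and its derivative vanish at 1. Two integrations by parts and skew-symmetry therefore give

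$$
\int_I\bar\sigma\cdot C(\xi-\bar\xi)dt=\int_I\bar\xi\cdot C(\sigma-\bar\sigma)dt=\int_IC\bar\xi\cdot(\bar\sigma-\sigma)dt=E .
$$

Hence $\zeta(1)\ge\int_I\bar\sigma\cdot C\xi\,dt=60+E$. The statement about $E=0$ follows from I. □

**Theorem 1 (Failure of Strong Duality).** *There is a rational polytope $P\subset R^{12}\times R^{12}$ such that $(FVP[P])$ satisfies (H1) and (H2), the curve $0$ is efficient and has a bounded multiplier, and every multiplier at $0$ chatters. The dual (FVD) has no feasible point with $u=0$, and none with $v\geqq v^*$. In particular, (SD) fails.*

*Proof.* Add to (3) the condition $\zeta(1)\le60$ and a bound $B$ large enough to admit the solution in Lemma 3.II. Let $P$ be given by Remark 1. By Lemma 3, $P$ has a trajectory, and every trajectory has $\sigma=\bar\sigma$. By Lemma 2, $0$ is efficient and has a bounded multiplier.

Let $\sigma^l\in\Delta$ be the $\dot V$-block of the $l$-th vertex of $P$. By Lemma 2.I, each multiplier and its trajectory satisfy

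$$
\sigma=\sum_{l\ge1}\mu_l\sigma^l\quad\text{a.e.}\tag{4}
$$

Since $\bar\sigma$ has a jump of size 2 at each $2^{-k}$, $k\geq1$, every multiplier chatters. A feasible point of (FVD) with $u=0$ would, after normalizing $\tau$, give a piecewise smooth multiplier, because (1) does not involve $v$ here. So there is none. Lemma 1 gives the remaining assertions. □

We next encode a computation in linear inequalities. A *counter machine* has finitely many counters $n_i\in\{0,1,\dots\}$ and finitely many instructions. One instruction is "halt". Each of the others either adds 1 to a counter and jumps, or tests a counter, subtracts 1 if it is nonzero, and jumps according to the outcome.

Let $T(\nu)\in\{1,2,\dots,\infty\}$ be the running time when the first counter starts at $\nu$ and the others at 0. By Minsky [11], there is a machine for which $\{\nu:T(\nu)<\infty\}$ is recursively enumerable but not recursive. We fix such a machine.

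Let $q$ be the indicator vector of the current instruction. If instruction $l$ tests counter $i$, put $o_l=(q_l-n_i)_+$. This number is 1 when $l$ is current and $n_i=0$, and it is 0 otherwise. The next configuration is linear in $(q,n,o)$:

- An addition contributes $q_l$ to its successor and to its counter.
- A test contributes $o_l$ and $q_l-o_l$ to its two successors, and $o_l-q_l$ to its counter.
- "Halt" contributes nothing.

Store $(q,n)$ and $(q,n,o)$ in two blocks of a vector in $R^d$, each block being computed from the other. Start with the initial configuration in the first block and zero in the second. One step of the machine then becomes two steps of

$$
\bar y_k=(W\bar y_{k-1})_+ ,
$$

where $W$ is a fixed matrix and $\bar y_0\geqq0$ depends on $\nu$. Let $e_*$ be the unit vector of "halt" in the first block. Then $e_*\cdot\bar y_k>0$ exactly when $k=2T(\nu)$.

The recurrence is positively homogeneous. After multiplying $W$ and $\bar y_0$ by positive rationals, we may thus assume that $|Wy|_1\le|y|_1/8$ for all $y$ and that $|\bar y_0|_1\le1$. Put $\delta=\frac14\sum_{k\ge1}8^{1-k}e_*\cdot\bar y_k$. Then

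$$
\delta=0\ \text{ if }T(\nu)=\infty,\qquad 0<\delta\le2\cdot8^{-4T(\nu)}\ \text{ otherwise.}\tag{5}
$$

Fix a sign and let $c^\pm=\mathbf 1\pm\frac14e_*$. For $z=(y,\lambda,\gamma,\chi)$ and $z'$ in $R^d\times R^d\times R\times R$, let $\ell(z,z')\leqq0$ denote the linear system

$$
y'\geqq0,\quad y'\geqq Wy,\quad 0\leqq\lambda\leqq\gamma\mathbf 1+W^T\lambda',\quad \gamma'\le\gamma/8,\quad \chi\ge c^\pm\cdot y'+\chi'/8 .
$$

Put $J(z)=\chi-\lambda\cdot W\bar y_0$. Along a sequence, these inequalities describe a discounted linear program with cost $c^\pm$, together with the dual of the same program with cost $\mathbf 1$. The function $J$ compares their objectives.

**Lemma 4.**

I. *There is a sequence $\bar z_k$, $k\ge0$, whose first term has $y=\bar y_0$ and $\gamma=1$, such that $|\bar z_k|_\infty\le2\cdot8^{-k}$, $\ell(\bar z_k,\bar z_{k+1})\leqq0$ and $J(\bar z_0)=\pm\delta$.*

II. *Let $z_k$ be a bounded sequence with $y_0=\bar y_0$, $\gamma_0=1$ and $\ell(z_{k-1},z_k)\leqq\epsilon_k\mathbf 1$ for $k\geq1$, where $\epsilon_k\ge0$. Then*

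$$
J(z_0)\ge\pm\delta-(16d+10)\sum_{k\ge1}8^{-k}\epsilon_k .
$$

*Proof.* Let $S_k$ be the diagonal 0–1 matrix marking the positive entries of $\bar y_k$, so that $\bar y_k=S_kW\bar y_{k-1}$. For $c\in\{\mathbf 1,c^\pm\}$ consider the equations

$$
\lambda^c_{k-1}=S_k\psi_k^c,\qquad \psi^c_k=8^{1-k}c+W^T\lambda^c_k\qquad(k\ge1).
$$

They define a contraction with constant $1/64$ for the norm $\sup_k8^k|\lambda_k|_\infty$. So they have a solution with $|\lambda_k^c|_\infty\le2\cdot8^{-k}$. As the entries of $c$ lie in $[\frac34,\frac54]$, we get $0\leqq\psi_k^c\leqq2\cdot8^{1-k}\mathbf 1$.

A sequence as in II satisfies $y_k\geqq S_kWy_{k-1}-\epsilon_k\mathbf 1$. Taking the scalar product with $\psi_k^c$ gives

$$
8^{1-k}c\cdot y_k+\lambda_k^c\cdot Wy_k\ge\lambda^c_{k-1}\cdot Wy_{k-1}-16d\,8^{-k}\epsilon_k .
$$

Equality holds for $y_k=\bar y_k$ and $\epsilon_k=0$. Summing over $k\geq1$, we obtain

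$$
\sum8^{1-k}c\cdot y_k\ge\lambda_0^c\cdot W\bar y_0-16d\sum8^{-k}\epsilon_k,\qquad \lambda_0^c\cdot W\bar y_0=\sum8^{1-k}c\cdot\bar y_k.\tag{6}
$$

I. Take

$$
\bar z_k=\Big(\bar y_k,\ \lambda_k^{\mathbf 1},\ 8^{-k},\ \sum_{j>k}8^{k+1-j}c^\pm\cdot\bar y_j\Big).
$$

The inequalities and bounds follow from the definitions. The equality in (6), with $c=\mathbf 1$, gives $J(\bar z_0)=\pm\delta$.

II. The last inequality of the system gives $\chi_0\ge\sum8^{1-k}(c^\pm\cdot y_k-\epsilon_k)$. By (6),

$$
\chi_0\ge\sum8^{1-k}c^\pm\cdot\bar y_k-(16d+8)\sum8^{-k}\epsilon_k.\tag{7}
$$

The vector $W\bar y_{k-1}$ has positive part $\bar y_k$, and $|W\bar y_{k-1}|_1\le8^{-k}$. The two bounds on $\lambda_{k-1}$ therefore yield

$$
\lambda_{k-1}\cdot W\bar y_{k-1}\le\gamma_{k-1}\mathbf 1\cdot\bar y_k+\lambda_k\cdot W\bar y_k+8^{-k}\epsilon_k .
$$

Also $\gamma_{k-1}\le8^{1-k}+\sum_{j<k}\epsilon_j$ and $0\le\mathbf 1\cdot\bar y_k\le8^{-k}$. Summing gives

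$$
\lambda_0\cdot W\bar y_0\le\sum8^{1-k}\mathbf 1\cdot\bar y_k+\tfrac87\sum8^{-k}\epsilon_k .
$$

Subtracting this from (7) proves II. □

Now we let the clock drive the computation. Take five registers $r_j:I\to R^{2d+2}$, indexed modulo 5, and constants $B,\kappa>0$. The system $\Sigma_\nu^\pm$ consists of (3), the bound $B$ on all coordinates and their derivatives, and

$$
|\dot r_j|_\infty\le B(1-\sigma_{j-1}-\sigma_j),\qquad \ell(r_j,r_{j+1})\leqq B(1-\sigma_j)\mathbf 1,\tag{8}
$$

$$
r_0(1)\text{ has }y=\bar y_0\text{ and }\gamma=1,\tag{9}
$$

$$
\zeta(1)+\kappa J(r_0(1))\le60.\tag{10}
$$

When $\sigma=e_j$, condition (8) freezes $r_j$ and $r_{j+1}$ and checks one step between them. Let $P_\nu^\pm$ be the polytope obtained from $\Sigma_\nu^\pm$ by Remark 1.

**Lemma 5.** *There are rationals $B$ and $\kappa\in(0,1]$, independent of $\nu$, with the following properties.*

I. *$\Sigma_\nu^-$ always has a solution, and $\Sigma^+_\nu$ has one if $\delta=0$. Both polytopes are always nonempty.*

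II. *If $\delta>0$, then $\Sigma^-_\nu$ has a piecewise polynomial solution of class $C^1$.*

III. *Every solution of $\Sigma_\nu^\pm$ satisfies $E\le\mp2\kappa\delta$.*

*Proof.* I. We define registers $\bar r_j$ as $t$ decreases from 1. Start with $\bar r_k=\bar z_k$ for $0\le k\le4$. For each $k\ge0$, while $t$ crosses $K_{k+2}$, move $\bar r_k$ from $\bar z_k$ to $\bar z_{k+5}$ along the cubic with zero end slopes. Keep the registers constant otherwise.

The speed on $K_{k+2}$ is $O(4^{-k})$, uniformly in $\nu$, and the registers tend to 0 as $t\to0$. On $I_k\cup I_{k+1}$, the registers $\bar r_k,\bar r_{k+1},\bar r_{k+2}$ equal $\bar z_k,\bar z_{k+1},\bar z_{k+2}$.

Choose $B\ge2$ to exceed these speeds and all values $|\ell(z,z')|_\infty$ with $|z|_\infty,|z'|_\infty\le2$. Let it also bound every solution of (3) with $\dot\zeta=\max_j(C\xi)_j$, together with its derivative.

Then $\bar r$ satisfies (8) for any $\sigma$ that equals $e_0$ on $H_0$, equals $e_k$ on each $K_k$, and lies in the segment $[e_k,e_{k+1}]$ between $K_k$ and $K_{k+1}$. Indeed, $\bar r_j$ moves only where $\sigma_{j-1}=\sigma_j=0$, and $\ell(\bar r_j,\bar r_{j+1})\leqq0$ wherever $\sigma_j>0$.

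With $\sigma=\bar\sigma$ and $\dot\zeta=\max_j(C\bar\xi)_j$, every condition except possibly (10) holds, and the left side of (10) is $60\pm\kappa\delta$. This gives the stated solutions. In all cases $\zeta+\kappa J(\bar r_0)\to0$ as $t\to0$. So, for small $t$, this curve and its derivative give points of $P_\nu^\pm$.

II. Let $M\ge4$. On $[0,2^{-M-1}]$ put $\sigma=e_M$ and hold the registers at $\bar r(2^{-M-1})$. For $0\le k<M$, replace the jump of $\bar\sigma$ at $2^{-k-1}$ by linear interpolation over $2^{-k-1}[1,1+1/M]$. By the proof of I, (8) and (9) still hold.

Determine $\xi$ and $V$ from their values at 1, and let $\dot\zeta=\max_j(C\xi)_j$. All these functions are piecewise polynomial, and $(\xi,V,\zeta,r)$ is of class $C^1$. As $M\to\infty$ we have $\sigma\to\bar\sigma$ in $L^1$, so $\zeta(1)\to60$. Since $J(r_0(1))=-\delta<0$, condition (10) holds for large $M$.

III. Put $E_k=\int_{H_k}\Gamma\cdot\sigma\,dt$, so that $\sum E_k\le2E$. Lemma 3.I gives

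$$
\frac1{|K_k|}\int_{K_k}(1-\sigma_k)dt\le4\cdot8^kE_k,\qquad \int_{H_k}(1-\sigma_{k-1}-\sigma_k)dt\le4^kE_k.\tag{11}
$$

Choose $t_k\in K_k$ at which (8) holds and $1-\sigma_k(t_k)\le4\cdot8^kE_k$. Put $t_{-1}=1$ and $z_k=r_k(t_{k-1})$. Both $t_{k-1}$ and $t_k$ lie in $H_k$, so (8) and (11) give

$$
|r_k(t_k)-z_k|_\infty\le B4^kE_k,\qquad \ell(r_k(t_k),z_{k+1})\leqq4B8^kE_k\mathbf 1 .
$$

Let $\|\ell\|$ be the largest $|\cdot|_1$-norm of a row of $\ell$, for either sign. Then Lemma 4.II applies with $\epsilon_{k+1}=B(4+\|\ell\|)8^kE_k$. It yields

$$
J(r_0(1))\ge\pm\delta-AE,\qquad A=(16d+10)B(4+\|\ell\|).
$$

Take $\kappa=1/(2A)$. By (10) and Lemma 3.II, we have $60+E\pm\kappa\delta-E/2\le60$, which is the assertion. □

The dimension of $P_\nu^\pm$ and the number of its defining inequalities do not depend on $\nu$. By repeating vertices, we may keep $m$ fixed as well. Thus the problems $(FVP[P^\pm_\nu])$ all have the same size and the same objectives. They differ only in the rational vectors $a_l,b_l$, which are computable from $\nu$.

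**Theorem 2 (Undecidability of Strong Duality).** *For every $\nu$, the problem $(FVP[P_\nu^-])$ satisfies (H1) and (H2), and $0$ is an efficient solution with a bounded multiplier. Moreover:*

I. *If $T(\nu)=\infty$, then every multiplier at $0$ chatters, and (SD) fails.*

II. *If $T(\nu)<\infty$, then (SD) holds with a continuous piecewise polynomial multiplier, but every multiplier at $0$ has variation at least $T(\nu)$.*

*Consequently, no algorithm decides (SD) on this family. No total computable function of the data bounds the infimum of the variations of the multipliers in all the cases where (SD) holds.*

*Proof.* The first statement follows from Lemmas 1, 2.II and 5.I.

I. By (5) and Lemma 5.III, every trajectory has $E=0$, and hence $\sigma=\bar\sigma$. The proof of Theorem 1 now applies.

II. Existence follows from (5) and Lemmas 5.II and 2.III. Let $\mu$ be any multiplier, and write $T=T(\nu)$. By (5) and Lemma 5.III, its trajectory has $E\le4\cdot8^{-4T}$.

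By (11), for $0\le k\le T$ the mean of $1-\sigma_k$ over $K_k$ is at most $16\cdot8^{-3T}<\frac14$. Choose $t_k\in K_k$ at which (4) holds, $\sigma(t_k)\in\Delta$ and $\sigma_k(t_k)\ge\frac34$. Since $|\sigma^l|_1=1$,

$$
|\mu(t_k)-\mu(t_{k+1})|_1\ge|\sigma(t_k)-\sigma(t_{k+1})|_1\ge1\qquad(0\le k<T).
$$

So the variation of $\mu$ is at least $T$.

A decision procedure for (SD) would decide whether $T(\nu)<\infty$. So would a computable bound on the variation, since one could run the machine for that many steps. □

**Theorem 3 (No Finite Certificates).** *Every problem $(FVP[P_\nu^+])$ satisfies (H1) and (H2), and $0$ is efficient for it if and only if $T(\nu)=\infty$. Hence there is no algorithm, taking a problem of this family and a finite string as input, that accepts at least one string exactly when $0$ is efficient.*

*Proof.* The hypotheses hold by Lemma 1. If $T(\nu)=\infty$, Lemma 5.I gives a trajectory. If $T(\nu)<\infty$, a trajectory would have $E\le-2\kappa\delta<0$ by Lemma 5.III, which is impossible. Lemma 2.II now gives the equivalence.

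An algorithm of the stated kind would make $\{\nu:T(\nu)=\infty\}$ recursively enumerable. Its complement is recursively enumerable too, so both sets would be recursive. This contradicts the choice of the machine. □

**Remark 2.** I. The exponential serves only to meet the requirement $f\geqq0$ of [1]. If that requirement is dropped, all proofs remain valid with $f^{1}=1+\omega_1+x_3$ and $f^2=1+\omega_1-x_3$. The data are then rational polynomials of degree at most two.

II. The proof of Theorem 3 also shows that, in a fixed dimension, it is undecidable whether $(\phi,\dot\phi)\in P$ has a solution on $[0,1]$ for a given rational convex polytope $P$.

III. The weak duality theorem of [1] is not affected. By Lemma 2, bounded measurable multipliers do characterize efficiency of $0$ for every $(FVP[P])$. By Theorem 1, this class cannot be narrowed to piecewise continuous functions or to functions of bounded variation.

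## References

1. *Duality for multiobjective fractional variational problems with generalized invexity* (the source paper).
2. E. Asarin and O. Maler, *Achilles and the tortoise climbing up the arithmetical hierarchy*, J. Comput. System Sci. 57 (1998), 389–398.
3. C. R. Bector and I. Husain, *Duality for multiobjective variational problems*, J. Math. Anal. Appl. 166 (1992), 214–229.
4. M. Boldrin and L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory 40 (1986), 26–39.
5. F. Clarke and M. R. de Pinho, *Optimal control problems with mixed constraints*, SIAM J. Control Optim. 48 (2010), 4500–4524.
6. M. Dantam and A. Pouly, *On the decidability of reachability in continuous time linear time-invariant systems*, Proc. HSCC 2021.
7. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, *On the decidability of reachability in linear time-invariant systems*, Proc. HSCC 2019.
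8. A. T. Fuller, *Study of an optimum non-linear control system*, J. Electronics and Control 15 (1963), 63–71.
9. W. W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim. 17 (1979), 321–338.
10. W. W. Hager and S. K. Mitter, *Lagrange duality theory for convex control problems*, SIAM J. Control Optim. 14 (1976), 843–856.
11. M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
12. B. Mond and M. A. Hanson, *Duality for variational problems*, J. Math. Anal. Appl. 18 (1967), 355–364.
13. H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl. 31 (1980), 85–99.
14. H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci. 50 (1995), 132–150.
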